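# A Square-Root Law for Data Misappropriation Detection without Watermarks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Li and Zhang use watermarks to test whether one language model was trained on the output of another. They justify the watermark by an impossibility result: without one, every test fails as the training size $N$ grows. We determine how far this result extends when the number $n$ of suspect sequences grows too. If the victim is the Bayes model of an arbitrary source on $d$ sequences, detection remains impossible, for most $N$, as long as $n\ll\sqrt{N/\log(1+d/N)}$. For all large $d$ and $N$, we construct a source on which every training algorithm is detected at a constant multiple of this size. For long sequences this is a square-root law in the number of training tokens, and we find the leading constant of the best error exponent at small significance levels. For Zipf-distributed contexts with excess loss of order $N^{-\nu}$, the threshold is $n\asymp N^{(1+\nu)/2}$.

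## 1 Introduction

Large language models (LLMs) are increasingly trained on text written by other LLMs, often against the terms under which that text was supplied. Cai, Li and Zhang [5] call this *data misappropriation* and treat its detection as a hypothesis testing problem. The victim watermarks its output, and a detector looks for the watermark in the suspect model.

Their case for the watermark is an impossibility result [5, Appendix A]. A model trained on $N$ genuine sequences converges to their distribution. Training on its output therefore becomes indistinguishable from training on genuine data, and the two error probabilities of any test sum to one in the limit. This argument holds the amount of evidence fixed while $N$ grows. In this article we ask: *how much text can be taken from an unwatermarked model before the theft becomes detectable?*

The direct way to quantify the argument is to compare $n$ draws from the victim with $n$ draws from the true distribution. This gives impossibility when $n$ times the victim's excess log-loss is small. With $d$ possible sequences, the resulting worst-case guarantee is $n\ll N/d$, which is empty when $d>N$. The comparison is wasteful because it lets the detector know the true distribution. We give the detector only a prior and the available data, and obtain four results.

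First, we show that a detector can be turned into a learner. A successful test on $n$ sequences lowers the victim's loss by order $1/n$, using fewer than $n$ new sequences. For a victim that already uses its data optimally, this forces $n^2$ times the slope of the learning curve to be at least a constant. For every source and most $N\in[N_0,2N_0)$, detection is then impossible well below

$$n^*=\sqrt{\frac{N_0}{\log(1+d/N_0)}}. \tag{1}$$

For long sequences over a vocabulary of size $m$, a model trained on $T$ tokens thus gives away order $\sqrt{T/\log m}$ tokens without trace.

Second, we show that the slope gives the true threshold in a standard model of scaling laws. If contexts follow a Zipf law and the excess loss is of order $N^{-\nu}$, detection is impossible for $n\ll N^{(1+\nu)/2}$ and possible for $n\gg N^{(1+\nu)/2}$. We also find, up to constants, how far the suspect must move from the victim to escape.

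Third, we construct a source from random symmetric matrices, on which stolen text contradicts itself but never contradicts the victim's training set. It attains the general bound on the type II error exponent up to the factor $1-\alpha$, where $\alpha$ is the level.

Finally, we combine the two sources to show that (1) has the right order for all large $d$ and $N_0$, whichever training algorithm the victim uses.

Several lines of work are related. Limits on separating machine text from human text when both distributions are known appear in [6, 18]. Recent limits on detecting inherited watermarks appear in [13]. Without watermarks, Kuditipudi et al. [12] trace a model through the random order of its training data, and Rawat et al. [17] detect distillation by membership inference. The scale $N/\sqrt d$, to which (1) reduces for $d\le N$, also occurs in sample amplification [1], where the verifier knows the true distribution.

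Our tools have the following origins. Reweighting a generator by a discriminator is an idea from [2, 7]. Averaging over $N$ is the pinning argument [14, 16]. In particular, the case $N_1=h=0$ of Theorem 2(b) is essentially the calculation behind the finite de Finetti bound of [3], and tightness of pinning for pairs of binary variables was shown in [10]. The Zipf model follows Hutter [9], and the statistic of Section 4 is a coincidence statistic in the tradition of [15]. The identity behind Section 5 is the one in Blom's key distribution scheme [4]. To our knowledge, the threshold (1), the matching constructions and the leading constant are new.

Section 2 sets up the problem, and Section 3 gives the general lower bound. Sections 4 and 5 analyze the two sources. Section 6 gives a numerical illustration and states the limitations. The appendices contain the proofs.

## 2 Problem Setup

Logarithms are natural unless a base is shown, and $\|\cdot\|$ is the Euclidean norm. We write $\mathrm{kl}(a,b)$ for the Kullback–Leibler divergence between Bernoulli laws with means $a$ and $b$, and $\mathbf 1_y$ for the $y$th unit vector.

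A *source* is a prior $\pi$ on distributions $P$ over a countable set $\mathcal X$ of sequences. For texts of $\ell$ tokens, $|\mathcal X|=m^\ell$. Nature draws $P\sim\pi$, and independent draws from $P$ are called *genuine*. The victim builds a model $\widehat P$ from private randomness and a training set $S$ of $N$ genuine sequences.

The loss of a possibly random model $Q$ is $\mathrm{loss}(Q)=\mathbb E[-\log Q(X)]$, where $X$ is a fresh genuine sequence. Among models built from $N$ genuine sequences, the *Bayes model* $\bar P=\mathbb E[P\mid S]$ has the smallest loss, namely the conditional entropy

$$L(N)=H(X_{N+1}\mid X_{1:N}).$$

We assume $L(0)<\infty$. The learning curve $L$ is nonincreasing, and its *slope* is $s(N)=L(N)-L(N+1)$. The victim's *gap* is $g=\mathrm{loss}(\widehat P)-L(N)\ge0$. A *Bayes victim* has $\widehat P=\bar P$, so $g=0$.

The detector knows $\pi$, $S$, $\widehat P$ and the victim's randomness. It also holds $h\ge0$ held-out genuine sequences, but it does not know $P$. It observes a text $X_{1:n}$ and tests

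$$\mathcal H_0:\ X_{1:n}\text{ are i.i.d. from }P,\qquad \mathcal H_1:\ X_{1:n}\text{ are i.i.d. from }\widehat P. \tag{2}$$

Rejection is an accusation. The type I and type II errors $e_1,e_2$ are averaged over all the randomness. We write

$$\Pi=\binom n2+nh$$

for the number of pairs, among the text and the held-out set, that involve the text.

Problem (2) has two readings.

1. The suspect has converged to the distribution of its training data, as in [5, Assumption 1], and $X_{1:n}$ is its output.
2. The text $X_{1:n}$ is the suspect's disputed training set. The detector can then simulate any training algorithm, so our lower bounds hold even against a detector with the suspect's weights. Any further genuine data used by the suspect are counted in $h$.

In our constructions, a sequence consists of a prompt and a response. Prompts come from a known law, and models supply only the responses. There we also control the type I error under the larger null

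$$\mathcal H_0^*:\ \text{the responses come from any model that is independent of }S\text{ given }P.$$

This includes the true distribution and every model trained on independent data. All lower bounds are proved for the smaller null $\mathcal H_0$.

## 3 A General Lower Bound

### 3.1 Detection as learning

Freeze the detector's side information and randomness, so that its test is a map $\psi:\mathcal X^n\to\{0,1\}$. Given $\gamma\in(0,1]$ and fresh genuine sequences $X_{1:t-1}$, define a model $Q_t$ by rejection sampling. Draw $X'_t,\dots,X'_n$ from $\widehat P$, accept with probability $\gamma^{\psi(X_{1:t-1},X'_{t:n})}$, and on acceptance output $X'_t$. This takes at most $1/\gamma$ rounds on average.

**Theorem 1** (Detection as learning). *If $\mathrm{loss}(\widehat P)<\infty$, then*

$$\sum_{t=1}^n\big\{\mathrm{loss}(\widehat P)-\mathrm{loss}(Q_t)\big\}\ \ge\ e_1\log\gamma-\log\{e_2+\gamma(1-e_2)\}.$$

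*When $e_1+e_2<1$, the supremum of the right side over $\gamma$ is $\mathrm{kl}(e_1,1-e_2)$.*

The theorem uses neither the prior nor any optimality of the victim. It holds for each fixed $P$ and $\widehat P$, and the construction needs only calls to the model and to the test.

### 3.2 The square-root law

The model $Q_t$ cannot beat the learning curve, which gives the following bounds.

**Theorem 2** (Impossibility).

*(a) For every source, victim and test,*

$$e_1+e_2\ge1-\sqrt{D_N/2},\qquad (1-e_1)\log(1/e_2)\le D_N+\log2,$$

*where*

$$D_N=ng+\sum_{i=0}^{n-1}\{L(N)-L(N+h+i)\}\ \le\ ng+\Pi\sup_{j\ge N}s(j).$$

*(b) For the Bayes victim of any source with $|\mathcal X|\le d$, and any $0\le N_1<N_2$,*

$$\frac1{N_2-N_1}\sum_{N=N_1}^{N_2-1}D_N\ \le\ \frac{\Pi}{N_2-N_1}\log\frac{N_1+d}{N_1+1}.$$

*In particular, when $h=0$, the average of $e_1+e_2$ over $N_0\le N<2N_0$ is at least $1-n/(2n^*)$, for any choice of tests.*

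The two terms of $D_N$ describe two kinds of evidence. The term $ng$ comes from defects of the victim that the detector knows about. A watermark key is one such defect, and dependence on the training order is another. The second term is present even for a Bayes victim. It arises because genuine text teaches the victim something, whereas its own output does not.

The averaging over $N$ cannot be dropped. As in Shamir's secret sharing [19], take sequences $(a,f(a))$, where $a$ is uniform in $\mathbb F_q$, $q>N+1$, and $f$ is a uniformly random polynomial of degree at most $N$. At an unseen $a$, the Bayes model answers uniformly. Let $n=2$, and reject if no such polynomial fits the training set together with the text. Then $e_1=0$. If all $N+2$ prompts are distinct, stolen text passes with probability $1/q$, so $e_2\le(N+2)^2/q$.

## 4 Analysis of the Context Source

### 4.1 Learning curve

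A sequence is a pair $(c,y)$. The prompt $c$ is a context, drawn with known probability $w_c$, and the token $y\in\{1,\dots,m\}$ has law $p_c$. Under $\pi$, the $p_c$ are independent and uniform on the simplex. Let $N_c$ and $N_{c,y}$ be the training counts. The Bayes model is the add-one rule

$$\bar p_c(y)=\frac{N_{c,y}+1}{N_c+m}.$$

We regard $m\ge2$ as fixed, and write $C_m$ for constants that depend only on $m$.

**Proposition 1** (Slope). *For $N\ge1$,*

$$\frac{2}{9(m+2)^2}\sum_c\min(w_c,1/N)^2\ \le\ s(N)\ \le\ (m-1)\sum_c\min(w_c,1/N)^2.$$

### 4.2 Test statistic

Let $\widehat p_c$ and $r_c$ be the next-token distributions of the victim and the suspect. To allow for partial inheritance, let $\mathcal H_1(\tau)$ state that the suspect is any randomized function of $S$ satisfying

$$\sum_cw_c\|r_c-\widehat p_c\|^2\le\tau.$$

For a Bayes victim, this contains $\mathcal H_1$. If $2(1-\theta)^2\le\tau$, it also covers a total variation distance of $1-\theta$ in every context, as in [5].

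Let $\mathcal C=\{c:w_c\ge16/N\}$ be the set of frequent contexts. Put $K=|\mathcal C|$ and $\tau_N=K/(800m^2N)$. Define

$$U=\binom n2^{-1}\sum_{u<t}\ \sum_{c\in\mathcal C}\frac{\mathbf 1\{c_u=c_t=c\}}{w_c}\,\langle\mathbf 1_{y_u}-\widehat p_c,\ \mathbf 1_{y_t}-\widehat p_c\rangle .$$

We reject when $U\le2\tau_N$, that is, when the suspect is closer to the victim than an independent model could be.

**Theorem 3** (Error bounds). *Let $n\ge2$ and $K\ge1$. For the Bayes victim, this test of $\mathcal H_0^*$ against $\mathcal H_1(\tau_N)$ satisfies*

$$e_1+e_2\le C_m\Big(\frac{N^2}{n^2K}+\frac1K\Big). \tag{3}$$

The proof gives (3) for each fixed $P$ in which three quarters of the frequent contexts have $\max_yp_c(y)\le15/16$. The prior is used only to show that this condition is typical.

### 4.3 Optimality

**Theorem 4** (Threshold under a scaling law). *Let $w_c\propto c^{-1/(1-\nu)}$ for $c\ge1$, where $0<\nu<1$. Let $h=0$, let the victim be Bayes, and let $N\to\infty$. Then $L(N)-L(\infty)\asymp N^{-\nu}$ and $s(N)\asymp N^{-1-\nu}$.*

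*(a) (Complete inheritance). If $n^2s(N)\to0$, every test has $e_1+e_2\ge1-o(1)$. If $n^2s(N)\to\infty$, the test above has $e_1+e_2\to0$.*

*(b) (Partial inheritance). The positive statement in (a) holds against $\mathcal H_1(\tau)$ for $\tau\le\tau_N\asymp N^{-\nu}$. If $\tau N^\nu\to\infty$, every test has worst-case $e_1+e_2\ge1-o(1)$ against $\mathcal H_1(\tau)$, whatever $n$ is.*

A suspect can therefore escape by perturbing the stolen model. The squared size of the perturbation must be comparable to the victim's entire excess loss.

## 5 Analysis of the Symmetric-Matrix Source

### 5.1 Bayes model

Fix positive integers $B,r,k$. For each *bucket* $b\in\{1,\dots,B\}$, draw independent uniform symmetric $r\times r$ matrices $M_{b,1},\dots,M_{b,k}$ over $\mathbb F_2$. A prompt is a uniform pair $(b,a)$ with $a\in\mathbb F_2^r$. Its genuine response is the $r\times k$ matrix

$$y=M_ba:=(M_{b,1}a,\dots,M_{b,k}a).$$

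There are $B\,2^{r(k+1)}$ possible sequences.

Two sequences $(b,a,y)$ and $(b',a',y')$ *clash* if $b=b'$ and $a'^\top y\ne a^\top y'$. Since the matrices are symmetric, genuine sequences never clash. Let $V_b$ be the span of the training vectors $a$ in bucket $b$.

**Proposition 2** (Bayes model). *Given the matrices and $S$, the Bayes model answers $(b,a)$ with $M_ba+W$. Here $W=0$ if $a\in V_b$. Otherwise the columns of $W$ are independent and uniform on $V_b^\perp$. In particular, its output never clashes with $S$.*

### 5.2 Test statistic

Call a bucket *regular* if all the vectors $a$ that fall in it, from the training set, the held-out set and the text together, are linearly independent. Let $Z$ count those of the $\Pi$ pairs whose two members share a regular bucket. Put $\lambda=\Pi/B$ and fix $\delta\in(0,1/2)$. We reject in either of two cases:

1. one of the $\Pi$ pairs clashes, and no sequence of the text clashes with $S$;
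2. $Z<(1-2\delta)\lambda$.

The second case spends a little type I error on atypical prompts in order to improve the type II exponent.

**Theorem 5** (Error bounds). *Let $\lambda>0$ and $z\in[1,2]$. For the Bayes victim, this test of $\mathcal H_0^*$ against $\mathcal H_1$ satisfies*

$$e_1\le\frac1{\delta^2\lambda}+\frac{z^{2-r}e^{(z-1)(N+h+n)/B}}{\delta}+e^{-N/(2B)},\qquad e_2\le2^{-(1-2\delta)k\lambda}.$$

A bucket keeps producing clashes until it has received about $r$ training sequences. We can therefore take $B$ near $N/r$, so that two sequences meet in a bucket about $r$ times more often than in a plain lookup table of size $N$. This produces the logarithm in (1).

### 5.3 Optimality

**Theorem 6** (Optimality of the square-root law).

*(a) (Fixed type I error). Fix $\alpha,\varepsilon\in(0,1)$. Let $N_0\to\infty$ with $\log N_0=o(\log d)$, $\log d=o(N_0)$, $n+h=o(N_0)$, and*

$$\Lambda:=\frac{\Pi\log d}{N_0}\to\infty.$$

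*For large $N_0$, there is a source with $|\mathcal X|\le d$ whose Bayes victim admits, at every $N\in[\varepsilon N_0,N_0)$, a test of level $\alpha$ under $\mathcal H_0^*$ with $\log(1/e_2)\ge(1-\varepsilon)\Lambda$. Conversely, for the Bayes victim of any source with $|\mathcal X|\le d$ and any level-$\alpha$ tests, the average of $\log(1/e_2)$ over $0\le N<N_0$ is at most $(\Lambda+\log2)/(1-\alpha)$.*

*(b) (Sum of type I and type II errors). Let $h=0$. For every $\varepsilon>0$ there is a constant $C$ such that, for all $d,N_0\ge C$, some source with $|\mathcal X|\le d$ has the following property. For every $N\in[N_0,2N_0)$, every $n\ge C\max(1,n^*)$ and every training algorithm of the victim, some test has $e_1+e_2\le\varepsilon$. For the Bayes victim, this holds under $\mathcal H_0^*$ as well.*

Part (b) shows that the range of Theorem 2(b) can be extended by at most a constant factor, and that no other training algorithm hides for longer on this source.

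Part (a) has a simple form in tokens. Take $h=0$, up to $T=N_0\ell$ training tokens, and a text of $T'=n\ell$ tokens with $n\to\infty$. Up to the factor $1-\alpha$, the largest average exponent that any source permits is asymptotically

$$\frac{T'^2\log m}{2T}.$$

With a watermark, the exponent is linear in $T'$ and does not depend on $T$ [5].

## 6 A Numerical Illustration

Hoffmann et al. [8] fit the data-dependent part of the loss per token by $410.7\,T^{-0.28}$. At $T=1.4\times10^{12}$, its derivative has magnitude about $3.3\times10^{-14}$. Suppose, for illustration only, that no way of using new data improves the victim faster than this curve.

Errors $e_1=e_2=0.05$ give $\mathrm{kl}(0.05,0.95)\approx2.65$. With $T''$ held-out tokens, Theorem 1 then requires $T'(T'/2+T'')$ to be at least about $8\times10^{13}$. This is about 13 million tokens without held-out data, and about 8,000 tokens with $10^{10}$ held-out tokens. The watermarked experiments of [5] use at most 3,000.

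Our results have four limitations.

- Real models have $g>0$, and a detector may exploit this. By Theorem 1, any detector that does so also supplies a better model.
- In the first reading of (2), prompts are sampled. A detector that chooses its prompts is covered only by the second reading.
- The source of Section 5 marks the limit of what can be proved for all sources. It is not a model of natural language.
- For the sum of the two errors, we determine the order of the threshold but not its constant.

## Appendix A. Proofs for the General Lower Bound in Section 3

### A.1 Proof of Theorem 1

Let $F_t(x_{1:t})$ be the mean of $\gamma^{\psi(x_{1:t},X'_{t+1:n})}$ over independent draws $X'_i\sim\widehat P$. It lies in $[\gamma,1]$, and the rejection sampler has law

$$Q_t(x)=\widehat P(x)\,\frac{F_t(X_{1:t-1},x)}{F_{t-1}(X_{1:t-1})}.$$

Evaluate the loss of $Q_t$ at the genuine sequence $X_t$. The sum in the theorem then telescopes to

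$$\mathbb E\log F_n(X_{1:n})-\mathbb E\log F_0.$$

The first term is $e_1\log\gamma$. Since $\mathbb EF_0=e_2+\gamma(1-e_2)$, Jensen's inequality gives the bound.

The right side is concave in $\log\gamma$. Its maximum is at $\gamma=e_1e_2/\{(1-e_1)(1-e_2)\}<1$, where it equals $\mathrm{kl}(e_1,1-e_2)$. If $e_1e_2=0$, let $\gamma\downarrow0$. ∎

### A.2 Proof of Theorem 2

(a) We may assume $g<\infty$. If $e_1+e_2\ge1$, both error bounds are immediate, the second because $x\log(1/x)<\log2$ on $[0,1]$.

Otherwise, note that $Q_t$ is built from $N+h+t-1$ genuine sequences and independent randomness. Hence $\mathrm{loss}(Q_t)\ge L(N+h+t-1)$, and Theorem 1 gives $\mathrm{kl}(e_1,1-e_2)\le D_N$. The error bounds follow from

$$\mathrm{kl}(e_1,1-e_2)\ge2(1-e_1-e_2)^2,\qquad \mathrm{kl}(e_1,1-e_2)\ge(1-e_1)\log(1/e_2)-\log2.$$

The bound on $D_N$ holds because $\sum_{i<n}(h+i)=\Pi$.

(b) Let $\widetilde P(x)=(N_x+1)/(N_1+d)$ be the add-one estimate from $N_1$ sequences, with $\mathcal X$ padded to size $d$. For a binomial count, $\mathbb E(N_x+1)^{-1}\le\{(N_1+1)P(x)\}^{-1}$. For each $P$, Jensen's inequality therefore gives the classical bound

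$$\mathbb E\,\mathrm{KL}(P\|\widetilde P)\le\log\mathbb E\sum_x\frac{P(x)^2}{\widetilde P(x)}\le\log\frac{N_1+d}{N_1+1}=:A.$$

Thus $\mathbb EH(P)\le L(j)\le\mathbb EH(P)+A$ for all $j\ge N_1$. For every integer $v\ge0$, it follows that

$$\sum_{N=N_1}^{N_2-1}\{L(N)-L(N+v)\}=\sum_{j=0}^{v-1}\{L(N_1+j)-L(N_2+j)\}\le vA.$$

Summing over $v=h,\dots,h+n-1$ proves the displayed inequality.

For $N_1=N_0$, $N_2=2N_0$ and $h=0$, the average of $D_N$ is at most $n^2/(2n^{*2})$. Part (a) and concavity of the square root finish the proof. ∎

## Appendix B. Proofs for the Context Source in Section 4

### B.1 Proof of Proposition 1

By exchangeability, $s(N)=I(X_{N+1};X_{N+2}\mid X_{1:N})$. This is the expected divergence of the updated Bayes model from the current one. Observing $(c,y)$ changes only $\bar p_c$, to

$$\bar p_c^{\,y}=\bar p_c+\frac{\mathbf 1_y-\bar p_c}{N_c+m+1}.$$

Hence

$$s(N)=\sum_cw_c^2\ \mathbb E\sum_y\bar p_c(y)\,\mathrm{KL}(\bar p_c^{\,y}\|\bar p_c).$$

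Bounding KL by $\chi^2$, the inner sum is at most $(m-1)/(N_c+m+1)^2$. The upper bound follows from

$$\mathbb E\frac1{(N_c+1)(N_c+2)}\le\min\{1,(Nw_c)^{-2}\}.$$

By Pinsker's and Jensen's inequalities, the inner sum is at least $2(1-\|\bar p_c\|^2)^2/(N_c+m+1)^2$. Moreover,

$$\mathbb E[\|\bar p_c\|^2\mid N_c]\le\mathbb E\|p_c\|^2=\frac2{m+1}\le\frac23.$$

Two more uses of Jensen's inequality give $s(N)\ge\frac29\sum_cw_c^2/(Nw_c+m+1)^2$. Finally, $w_c/(Nw_c+m+1)\ge\min(w_c,1/N)/(m+2)$. ∎

### B.2 Proof of Theorem 3

We need two lemmas. Put $\rho=\sum_{c\in\mathcal C}w_c\|r_c-\widehat p_c\|^2$.

**Lemma 1.** *Fix the two models. The probability of accepting when $\rho\le\tau_N$, and that of rejecting when $\rho\ge4\tau_N$, are both at most $C_m\{N^2/(n^2K)+1/K\}$.*

*Proof.* The U-statistic $U$ has mean $\rho$. Since $\|\mathbf 1_y-\widehat p_c\|^2\le2$, its kernel has second moment at most $4K$. Given one argument $(c,y)$, the kernel has mean

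$$\mathbf 1\{c\in\mathcal C\}\langle\mathbf 1_y-\widehat p_c,\ r_c-\widehat p_c\rangle,$$

whose second moment is at most $2\rho$. The variance formula for U-statistics gives $\operatorname{Var}U\le8\rho/n+16K/n^2$.

The two errors require deviations of at least $\tau_N$ and $\rho/2$, respectively. By Chebyshev's inequality, each has probability at most $8/(n\tau_N)+16K/(n\tau_N)^2$. Now use $2N/(nK)\le N^2/(n^2K)+1/K$. ∎

Call $c\in\mathcal C$ *balanced* if $Nw_c/2\le N_c\le3Nw_c/2$. A balanced context has $N_c\ge8$.

**Lemma 2.** *(i) With probability at least $1-16/K$, at least $K/2$ contexts are balanced.*

*(ii) Fix the counts and a set $G$ of at least $K/4$ balanced contexts. Let $\xi_c$, $c\in G$, be independent centered vectors with*

$$\frac1{16m^2N_c}\le\mathbb E\|\xi_c\|^2\le\frac1{N_c},\qquad\mathbb E\|\xi_c\|^4\le\frac9{N_c^2}. \tag{4}$$

*For any fixed vectors $v_c$, we have $\sum_{c\in G}w_c\|\xi_c+v_c\|^2\ge4\tau_N$ with probability at least $1-C_m/K$.*

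*Proof.* (i) Each $c\in\mathcal C$ is unbalanced with probability at most $4/(Nw_c)\le1/4$. Multinomial counts are negatively associated [11]. In particular, functions of two distinct counts that are both increasing, or both decreasing, have nonpositive covariance.

The number of counts that are too large therefore has variance at most $K/4$, as does the number that are too small. Their sum has mean at most $K/4$ and variance at most $K$. Apply Chebyshev's inequality.

(ii) On $G$ we have $2/(3N)\le w_c/N_c\le2/N$. The sum therefore has mean $\mu\ge K/(96m^2N)\ge8\tau_N$. Its variance is at most

$$\sum_{c\in G}w_c^2\big\{2\,\mathbb E\|\xi_c\|^4+8\|v_c\|^2\,\mathbb E\|\xi_c\|^2\big\}\le\frac{72K}{N^2}+\frac{16\mu}N.$$

By Chebyshev's inequality, it falls below $\mu/2$ with probability at most $C_m/K$. ∎

We now prove the theorem. Under $\mathcal H_1(\tau_N)$ we have $\rho\le\tau_N$. By Lemma 1, it suffices to show that $\mathbb P(\rho<4\tau_N)\le C_m/K$ under $\mathcal H_0^*$.

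The events $\{\max_yp_c(y)>15/16\}$ are independent, each with probability $m16^{1-m}\le1/8$. Except with probability $8/K$, they occur for at most $K/4$ frequent contexts. Combining this with Lemma 2(i), except with probability $24/K$ there is a set $G$ of at least $K/4$ balanced contexts with $1-\|p_c\|^2\ge1/16$.

Condition on $P$, the suspect's model and the counts $N_c$. The suspect is independent of $S$ given $P$, so the vectors

$$\xi_c=\bar p_c-\mathbb E[\bar p_c\mid p_c,N_c]$$

are independent and centered. Each is $(N_c+m)^{-1}$ times a sum of $N_c$ independent copies of $\mathbf 1_y-p_c$. The norm of one copy has second moment $1-\|p_c\|^2$ and fourth moment at most 2. Expanding the sum gives

$$\mathbb E\|\xi_c\|^2=\frac{N_c(1-\|p_c\|^2)}{(N_c+m)^2},\qquad\mathbb E\|\xi_c\|^4\le\frac{3N_c^2}{(N_c+m)^4}.$$

Since $N_c+m\le mN_c$ on $G$, condition (4) holds. Apply Lemma 2(ii) with $v_c=\mathbb E[\bar p_c\mid p_c,N_c]-r_c$. ∎

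### B.3 Proof of Theorem 4

Splitting the sums at $c\asymp N^{1-\nu}$ gives

$$K\asymp N^{1-\nu},\qquad\sum_c\min(w_c,1/N)^2\asymp N^{-1-\nu},\qquad\sum_c\min(w_c,1/N)\asymp N^{-\nu}.$$

Proposition 1 gives the order of $s(N)$, and summing the slopes gives that of $L(N)-L(\infty)$. The negative statement in (a) follows from Theorem 2(a). Both positive statements follow from Theorem 3.

For the negative statement in (b), draw $P'$ from the posterior given $S$. Then $(S,P')$ has the same law as $(S,P)$. The Dirichlet variance formula gives

$$\mathbb E\sum_cw_c\|p'_c-\bar p_c\|^2\le\sum_cw_c\,\mathbb E\frac1{N_c+1}\le\sum_c\min(w_c,1/N).$$

Let the suspect be $P'$ if it is within the tolerance $\tau$, and $\bar P$ otherwise. This suspect belongs to $\mathcal H_1(\tau)$. By Markov's inequality, the law of $(S,X_{1:n})$ is within total variation $O(N^{-\nu}/\tau)$ of its law under $\mathcal H_0$, for every $n$. ∎

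## Appendix C. Proofs for the Symmetric-Matrix Source in Section 5

### C.1 Proof of Proposition 2

The matrices remain independent given $S$, so consider one of them, $M$, in bucket $b$. It defines a uniform symmetric bilinear form. In any basis, the Gram entries on and above the diagonal are independent and uniform. The training set reveals exactly the restriction of the form to $V_b\times\mathbb F_2^r$.

If $a\in V_b$, this determines $Ma$. Otherwise, choose a basis that starts with a basis of $V_b$ and continues with $a$. In the row of $a$, the entries against $V_b$ are known, and the others are independent and uniform. Hence the posterior law of $Ma$ is uniform on the coset of $V_b^\perp$ that contains its true value.

Finally, a training sequence with prompt $(b,a')$ clashes with the output exactly when $a'^\top W\ne0$. This cannot happen, since $a'\in V_b$. ∎

### C.2 Proof of Theorem 5

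*The count $Z$.* It depends only on the prompts, whose law is the same under all hypotheses. Let $Z'\ge Z$ count those of the $\Pi$ pairs that share a bucket. It is a sum of pairwise independent indicators with total mean $\lambda$, so

$$\mathbb P\{Z'<(1-\delta)\lambda\}\le\frac1{\delta^2\lambda}.$$

Given that a particular pair shares a bucket, the number $J$ of other sequences in that bucket is $\mathrm{Bin}(N+h+n-2,1/B)$. A union bound over linear combinations shows that $J+2$ uniform vectors are dependent with probability at most $\min(1,2^{J+2-r})\le z^{J+2-r}$. Hence

$$\mathbb E(Z'-Z)\le\lambda\kappa,\qquad\kappa=z^{2-r}e^{(z-1)(N+h+n)/B}.$$

Markov's inequality now gives

$$\mathbb P\{Z<(1-2\delta)\lambda\}\le\frac1{\delta^2\lambda}+\frac\kappa\delta. \tag{5}$$

*Type I error.* Condition on the matrices and the text. Under $\mathcal H_0^*$, the training sequences are still independent and genuine. If every response in the text is correct, none of the $\Pi$ pairs clashes.

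Otherwise, take the first sequence $(b,a,y)$ of the text with $W=y-M_ba\ne0$. A training sequence with prompt $(b',a')$ clashes with it when $b'=b$ and $a'^\top W\ne0$. This has probability at least $1/(2B)$. The first case of rejection therefore has probability at most $e^{-N/(2B)}$. Adding (5) bounds $e_1$.

*Type II error.* Condition on the matrices and all the prompts. List the held-out sequences first, with errors $W_u=0$, and then the text, whose errors $W_t$ are independent and given by Proposition 2. Two sequences $u,t$ in one bucket do not clash exactly when $a_u^\top W_t=a_t^\top W_u$.

Suppose sequence $t$ of the text lies in a regular bucket $b$ and has $j$ predecessors there. Then $a_t\notin V_b$, and the predecessors' vectors are linearly independent modulo $V_b$. The map $w\mapsto(a_u^\top w)_u$ from $V_b^\perp$ to $\mathbb F_2^j$ is therefore onto. Given the earlier errors, sequence $t$ avoids all $j$ clashes with probability $2^{-kj}$. Multiplying over $t$ gives

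$$\mathbb P(\text{none of the }\Pi\text{ pairs clashes}\mid\text{matrices, prompts})\le2^{-kZ}. \tag{6}$$

The text never clashes with $S$. Acceptance thus requires both $Z\ge(1-2\delta)\lambda$ and the event in (6), which bounds $e_2$. ∎

### C.3 Proof of Theorem 6

**(a)** The converse is Theorem 2 with $N_1=0$ and $N_2=N_0$. For the construction, fix $k$ and $\delta$ such that

$$\frac{k}{k+1}\cdot\frac{1-2\delta}{1+3\delta}>1-\varepsilon,$$

and set

$$r=\Big\lfloor\frac{\log_2(d/N_0)}{k+1}\Big\rfloor,\qquad B=\Big\lceil\frac{(1+3\delta)N_0}r\Big\rceil.$$

Then $r\to\infty$ and $B\sim(1+3\delta)N_0/r$. Eventually $B\le N_0$, so $|\mathcal X|\le d$. Also

$$k\lambda\log2\sim\frac{k\,\Lambda}{(k+1)(1+3\delta)}\to\infty.$$

Theorem 5 gives the required bound on $e_2$.

For $e_1$, take $z=1+\delta$. Eventually $N+h+n\le(1+\delta)N_0$. Using $\log z\ge\delta/(1+\delta)$,

$$\kappa\le4\exp\Big\{-r\delta\Big(\frac1{1+\delta}-\frac{1+\delta}{1+3\delta}\Big)\Big\}\to0.$$

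Finally, $N/B\to\infty$ uniformly over $N\ge\varepsilon N_0$. All three terms in the bound on $e_1$ tend to zero.

**(b)** The detector may discard sequences, so it suffices to succeed with some $n\le C\max(1,n^*)$. Choose $\lambda_0>1$ with $16/\lambda_0+2^{-\lambda_0/2}\le\varepsilon/4$, and put $\eta=\varepsilon/(24\lambda_0)$. Let $r_0\ge7$ be an integer that is large in terms of $\varepsilon$, and take $C\ge r_0^2$ large in terms of $r_0$.

**Case 1: $d\ge4^{r_0}N_0$.** Use the symmetric-matrix source with

$$k=1,\qquad r=\min\{\lfloor N_0/r_0\rfloor,\lfloor\log_4(d/N_0)\rfloor\}\ge r_0,\qquad B=\lceil6N_0/r\rceil.$$

Then $6r_0\le B\le7N_0/r\le N_0$, so $|\mathcal X|\le d$. If $r$ equals the first term of the minimum, then $B\le14r_0$. If it equals the second, then $\log(1+d/N_0)\le2r$, and so $B\le14n^{*2}$.

Take the least $n$ with $\lambda\ge\lambda_0$. Then $\lambda\le3\lambda_0$, and

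$$\sqrt{2\lambda_0B}\le n\le\sqrt{2\lambda_0B}+2\le\min\{N_0,\ C\max(1,n^*)\}.$$

In particular, $(N+n)/B\le r/2$. For the Bayes victim, Theorem 5 with $\delta=1/4$ and $z=2$ gives

$$e_1+e_2\le\frac\varepsilon4+16\Big(\frac{\sqrt e}2\Big)^r+e^{-r/14}\le\frac\varepsilon2.$$

By (5) and (6), a text drawn from $\bar P$ likewise contains no clash with probability at most $\varepsilon/2$.

For an arbitrary victim, the detector computes $\mathrm{TV}(\widehat P,\bar P)$ and uses one of two tests.

*If the distance is at most $\eta$,* it rejects when the text contains a clash. This never happens under $\mathcal H_0$. Under $\mathcal H_1$, couple each $X_t$, independently over $t$, to $\bar X_t\sim\bar P$, with mismatch probability at most $\eta$. The probability that some mismatched $\bar X_t$ shares its bucket with another $\bar X_u$ is at most

$$n(n-1)\eta/B=2\lambda\eta\le\varepsilon/4.$$

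Outside that event, every clash in $\bar X_{1:n}$ is a clash in $X_{1:n}$. This branch contributes at most $3\varepsilon/4$ to $e_1+e_2$.

*If the distance exceeds $\eta$,* it chooses a set $A$ with $\widehat P(A)-\bar P(A)>\eta$. It rejects when the frequency of $A$ in the text exceeds the midpoint of these two values. Condition on $S$ and $\widehat P$. Under $\mathcal H_1$, the frequency has mean $\widehat P(A)$ and variance at most $1/(4n)$. Under $\mathcal H_0$, it has mean $\bar P(A)$ and variance at most $1/(4n)+1/(4B)$, because $P(A)$ is an average of $B$ conditionally independent variables in $[0,1]$. By Chebyshev's inequality, this branch contributes at most $(2/n+1/B)/\eta^2$, which is below $\varepsilon/4$ for large $r_0$.

**Case 2: $d<4^{r_0}N_0$.** Use the context source with $m=2$ and

$$K=\min\{\lfloor d/2\rfloor,\lfloor N_0/16\rfloor\}$$

equally likely contexts, all of which are frequent. Since $n^{*2}\ge N_0^2/d$, the ratio $N^2/(Kn^{*2})$ is bounded in terms of $r_0$. For large $C$, the right side of (3) is therefore below $\varepsilon$. This settles the Bayes victim.

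For an arbitrary victim, use the same statistic $U$ with its model $\widehat P$. By Lemma 1, it remains to show that $\mathbb P(\rho<4\tau_N)=O(1/K)$ under $\mathcal H_0$, where $r_c=p_c$.

Given the counts $N_c$, the counts $N_{c,1}$ are independent and uniform on $\{0,\dots,N_c\}$. In a balanced context, $\bar p_c$ therefore has an entry below $1/16$ with probability at most

$$\frac{N_c+2}{8(N_c+1)}<\frac16.$$

By Chebyshev's inequality and Lemma 2(i), except with probability $O(1/K)$ there is a set $G$ of at least $K/4$ balanced contexts with $1-\|\bar p_c\|^2\ge1/16$.

Now condition on $S$ and $\widehat P$. The vectors $\xi_c=p_c-\bar p_c$ are independent and centered, with

$$\mathbb E\|\xi_c\|^2=\frac{1-\|\bar p_c\|^2}{N_c+3}.$$

The posterior of $p_c(1)$ is $\mathrm{Beta}(u,v)$ with $u,v\ge1$. Its kurtosis is at most

$$3+\frac{6(u-v)^2}{uv(u+v+3)}\le9.$$

Hence (4) holds on $G$, and Lemma 2(ii) with $v_c=\bar p_c-\widehat p_c$ gives the claim. ∎
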